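# The typical function class of a given VC-dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A class of binary functions on $[n]$ with VC-dimension $d$ has between $2^d$ and $(1+o(1))\binom nd$ members. Ycart and Ratsaby asked where a typical class lies in this range. We prove that, for every fixed $d\ge2$, almost all classes of VC-dimension $d$ attain Sauer's upper bound asymptotically. For $d\ge 3$ their cardinality is $\big(1-\frac{1+o(1)}{2\log n}\big)\binom nd$. We also show that, for $d\ge2$, the number of classes of VC-dimension $d$ is
$$\Big(\frac{(1+o(1))\,n}{e\,d\log n}\Big)^{\binom nd}.$$
Earlier bounds determined its logarithm only up to a constant factor. For classes with about $\kappa\binom nd$ members, the leading term of the logarithm is expressed through hypergraph Turán numbers.

**Keywords:** Random binary functions, Vapnik-Chervonenkis dimension, asymptotic enumeration, Turán numbers

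## 1 Introduction

We identify a binary function on $[n]=\{1,\dots,n\}$ with its support, so a class $F\subseteq\{0,1\}^{[n]}$ is a family of sets. Its *traces* on $Z\subseteq[n]$ are the sets $f\cap Z$, $f\in F$. It *shatters* $Z$ if every subset of $Z$ is a trace. We write $\mathrm{Sh}(F)$ for the family of shattered sets and $\mathrm{VC}(F)$ for their largest size. The basic bound is due to Sauer (1972), Shelah (1972), and Vapnik and Chervonenkis (1971).

**Lemma 1** *If $\mathrm{VC}(F)\le d$, then $|F|\le\sum_{i=0}^d\binom ni$.*

At the other extreme, $2^d$ functions suffice to reach dimension $d$. Ycart and Ratsaby (2008) asked how a typical class of dimension $d$ compares with these bounds. They prescribed the cardinality of a random class, or its expectation, and found that $2^d$ random functions already have dimension $d$ with high probability (*w.h.p.*). We prescribe the dimension instead: what is the cardinality of a class drawn uniformly from all classes of VC-dimension $d$?

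This requires a precise estimate of the number $c(n,d)$ of such classes. Frankl (1989) raised the counting problem for *maximum* classes, those with equality in Lemma 1. Alon et al. (2016) and Balogh et al. (2018) showed that there are $n^{(1+o(1))\binom nd}$ of them, and the latter paper also covers shattering-extremal classes. Their upper bounds use the connectivity of these classes in the hypercube, a property that general classes lack. For general classes, Alon et al. (2016, Theorem 11) proved
$$n^{(\Omega(n/d))^d}\le c(n,d)\le n^{(O(n))^d}.$$
Building on Alon et al. (2011), Fox et al. (2024, Theorem 3.2) bounded the number with $k$ members by $2^{O(k^{1-1/d}n\log k)}$. These results give $\log c(n,d)$, and the typical cardinality, up to factors depending on $d$.

Here is an outline of our results. Fix $d\ge2$ and put $N=\binom nd$.

- For $0<\kappa<1$ and $k\sim\kappa N$, there are $n^{(\varphi_d(\kappa)+o(1))N}$ classes of dimension $d$ and cardinality $k$. Here $\varphi_d(\kappa)$ is the value of a linear program whose coefficients are Turán numbers (Theorem 1).
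- In total, $c(n,d)=\big((1+o(1))\,n/(ed\log n)\big)^N$ (Theorem 2).
- Almost all of these classes have $(1-o(1))N$ members. For $d\ge3$ they miss Sauer's bound by $(\frac12+o(1))N/\log n$ (Theorem 3).

Thus prescribing the dimension leads to the opposite end of the range from prescribing the cardinality. The leading term of $\log c(n,d)$ would not suffice for this conclusion, because $\varphi_2$ is constant on $[\frac12,1)$.

The lower bound in Theorem 2 comes from a construction of Balogh et al. (2018). Reserve a few elements of $[n]$, and extend each $d$-subset of the others by one reserved element. Every member then contains a private $d$-set, and deleting an element of that set typically leaves a set shared by many members. Our main task is to recover enough of this structure in an arbitrary class to prove a matching upper bound.

Section 2 introduces the models and a decomposition of classes. Section 3 bounds the information needed to reveal a class member by member. Sections 4, 5 and 6 prove the three theorems.

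## 2 Probability models and decomposition of a class

### 2.1 Models and standard facts

We use the two models of Ycart and Ratsaby (2008). The *binomial class* $\mathcal F_{n,p}$ contains each function independently with probability $p$. The *uniform class* $\mathcal F^*_{n,k}$ is uniformly distributed over classes of cardinality $k$. Conditioned on having dimension $d$, the class $\mathcal F_{n,1/2}$ is uniform over all classes of that dimension.

Throughout, $d\ge2$ is fixed, $n\to\infty$, logarithms are natural, and
$$N=\binom nd,\qquad L=\log n,\qquad\lambda=\log L .$$
Distances are Hamming distances. We write $f+y$ and $f-y$ for insertion and deletion of an element.

We count objects by describing them. A piece of data has *cost* at most $x$ if the data specified before it leave at most $e^x$ possibilities for it. A bounded number of integer parameters of size $O(N)$ costs $O(L)$, and we fix such parameters without comment.

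**Lemma 2** *Let $H$ be a class.*

*(a) The functions $f\mapsto\mathbb I[Z\subseteq f]$, $Z\in \mathrm{Sh}(H)$, span $\mathbb R^H$. In particular $|H|\le|\mathrm{Sh}(H)|$.*

*(b) Split $H$ into fibres $J$ according to the trace on a set $V$. A set $Z$ disjoint from $V$ is shattered by at most $|\{A\subseteq V:A\cup Z\in\mathrm{Sh}(H)\}|$ fibres. Hence $\sum_J|\mathrm{Sh}(J)|\le|\mathrm{Sh}(H)|$.*

*(c) If $f_1,\dots,f_{d+2}\in H$ and the sets $f_i\triangle g$ are pairwise disjoint, then adding $g$ to $H$ creates no new trace on any set of size at most $d+1$.*

*(d) If $\mathrm{VC}(H)\le d$, at most $d|H|$ pairs of members are at distance one.*

*(e) If $\mathrm{VC}(H)\le d$ and distinct members are at distance at least $r$, where $1\le r\le n$, then $|H|=O((n/r)^d)$.*

**Proof:** All five facts are known. For (a), see Pajor (1985) and Smolensky (1997): expanding the indicator of a missing trace on $Z$ expresses the function of $Z$ through those of its proper subsets. For (b), apply (a) to the traces on $V$ whose fibres shatter $Z$. For (c), a set of size at most $d+1$ avoids some $f_i\triangle g$. Part (d) is due to Haussler et al. (1994), and (e) to Haussler (1995). □

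In a linearly ordered class, let $\rho(f)$ be the distance from $f$ to the nearest earlier member. The following use of (e) is essentially that of Fox et al. (2024).

**Lemma 3** *In an ordered class of dimension at most $d$, any $j$ members other than the first satisfy $\sum\rho(f)=O(\sqrt{jN})$. A class of dimension at most $d$ with $j$ members has cost $O(n+L\sqrt{jN})$.*

**Proof:** The members with $\rho\ge r$ are pairwise at distance at least $r$, so there are $O(N/r^2)$ of them. Sum $\min\{j,O(N/r^2)\}$ over $r\ge1$. For the second claim, describe each member after the first by an earlier member and $\rho(f)$ coordinates. □

### 2.2 Cells and private sets

Fix a nonempty class $F$ with $\mathrm{VC}(F)\le d$. By Lemma 1, $|F|\le2N$. Put $R=L^6$.

A random set $S\subseteq[n]$ of size $\lfloor n/L^4\rfloor$ avoids a given set of size greater than $R$ with probability at most $e^{-L^2/2}$. We may therefore fix $S$ so that members with equal traces on $S$ are within distance $R$. The fibres of $F$ over $S$ are its *cells*. In each cell choose one member, its *base*.

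A *point* of a cell is any function that agrees with its base on $S$. The word *member* is reserved for elements of $F$. **We represent a point by its symmetric difference with the base of its cell.** Within a cell, this changes neither distances nor shattering. Each base becomes $\emptyset$, and each member becomes a set of size at most $R$. Points of different cells are always distinct.

By Lemma 2(b), a $d$-set is shattered by at most one cell. Let $\sigma$ count the pairs $(Q,Z)$ in which $Q$ is a cell, $Z\in\mathrm{Sh}(Q)$ and $|Z|<d$. The same lemma gives
$$\sigma\le\sum_{i<d}\binom ni(|S|+1)^{d-i}=O(N/L^4).\tag{1}$$
There are at most $\sigma$ cells.

A $d$-set $D$ *belongs* to a point $f$ if $D\subseteq f$ and the cell of $f$ shatters $D$. It is *private* if it belongs to exactly one member.

**Definition 1** *Let $F_1$ consist of the members $f$ with exactly one private set, denoted $D(f)$. If $d=2$, let $F_2$ consist of the members with exactly two private pairs, such that these pairs are disjoint and all six pairs in their union belong to the member. If $d\ge3$, let $F_2=\emptyset$. Put $F_0=F\setminus(F_1\cup F_2)$, and let $w(f)=i$ for $f\in F_i$.*

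*Let $G$ consist of all $d$-subsets of $[n]$ other than the private sets of members of $F_1\cup F_2$, and put $u=|G|$.*

Every $d$-set that meets $S$ is in $G$, so $u=\Omega(N/L^4)$. Every $d$-set that belongs to a member of $F_0$ is also in $G$. Applying Lemma 2(a) to $F_0$ in each cell, we obtain
$$\sum_{f\in F}w(f)=N-u,\qquad \sigma=O(u),\qquad |F_0|\le u+\sigma.\tag{2}$$

### 2.3 Feet and hubs

A *foot* of $f\in F_1\cup F_2$ is a point obtained from $f$ by deleting one element of each of its private sets. When $u$ is small, many members must share their feet.

**Lemma 4** *There are $O(u)$ distinct feet.*

**Proof:** For $Y\subseteq[n]$, let $H_Y$ consist of the members of $F_1\cup F_2$ each of whose private sets meets $Y$ in exactly one element. For $f\in H_Y$, let $P(f)$ be the set of these $w(f)$ elements. Divide $H_Y$ into groups $J$ according to the cell and the set $f\setminus Y$.

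A $d$-set shattered by the part of $H_Y$ in one cell is either in $G$ or private to a member of $H_Y$. In the second case it meets $Y$. By Lemma 2(a), applied to the traces on $[n]\setminus Y$, there are thus at most $u+\sigma$ groups. By Lemma 2(b),
$$\sum_J|\mathrm{Sh}(J)|\le u+\sigma+\sum_{f\in H_Y}w(f).\tag{3}$$

If $f\in J$ and $y\in P(f)$, then no other member of $J$ contains $y$, since it would contain a private set of $f$. Hence the sets $P(f)$, $f\in J$, are disjoint, and $J^-=\{f\setminus P(f):f\in J\}$ is the family of traces of $J$ on the complement of their union. If $|J|\ge2$, every singleton in this union is shattered by $J$, so
$$|\mathrm{Sh}(J)|\ge |J^-|+\sum_{f\in J}w(f).$$
If $|J|=1$, this holds after subtracting $2$ on the right. Comparison with (3) gives $\sum_J|J^-|\le3(u+\sigma)$.

For uniformly random $Y$, each foot lies in some $J^-$ with probability at least $4^{-d}$. Take expectations and use (2). □

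A foot is *firm* if it is a foot of at least $d+2$ members. Let $B$ be the set of firm feet. No private set belongs to a firm foot. If $g$ is a foot of two members $f,f'$, privacy forces $f\setminus g$ and $f'\setminus g$ to be disjoint. By Lemma 2(c), adding firm feet therefore changes the shattered sets neither of $F$ nor of any cell.

A point $m$ is a *hub* if $m+y\in B$ for at least $n/L^{10}$ elements $y\notin m$. Let $M$ be the set of hubs, and let $B_0$ consist of the firm feet $m+y$ with $m\in M$ and $y\notin m$. Since feet have at most $R$ elements, $|M|=O(uL^{16}/n)$. Put
$$b=|B_0|,\qquad v=u-b+\sigma.\tag{4}$$
The *frame* of $F$ consists of $S$, the bases, $G$, $M$, $B_0$ and $B_0\cap F$.

**Lemma 5** *The frame has cost $O(u\lambda)+o(N)$.*

**Proof:** By (1) and Lemma 3, $S$ and the bases cost $O(n+N/L)$. The set $G$ costs at most $u\log(eN/u)=O(u\lambda)$. Each hub costs $O(RL)$, for a total of $o(N)$. The set $B_0$ has $O(u)$ elements, chosen among $n|M|=O(uL^{16})$ candidates. Finally, $B_0\cap F$ costs $O(u)$. □

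## 3 Revealing a class member by member

List the bases and the points of $B_0$ first, in an order determined by the frame. Let $F^*$ be the set of remaining members, and append any ordering of $F^*$. This orders $F\cup B_0$, a class of dimension at most $d$, and $\rho$ now refers to this order. The *past* of $f\in F^*$ consists of the frame and the sequence of earlier points.

A subset of $f$ is *old* if an earlier point of the same cell contains it. A *new set* of $f$ is a $d$-set that belongs to $f$ and is not old. Let $\nu(f)$ be the number of new sets of $f$. No set is new for two members.

**Lemma 6** *Each $f\in F^*$ has a subset $X=X(f)$ with the following properties.*

*(a) Every old subset of $X$ of size at most $d$ is the trace on $X$ of an earlier point of the cell.*

*(b) Given the past, the cell, $X$ and $\rho(f)$, the member $f$ has cost $O(\lambda^3+\lambda\rho(f))$.*

**Proof:** We first find a small subset $A$ from which $f$ can be recovered. This step is the sampling argument for $\varepsilon$-nets of Haussler and Welzl (1987). For this step only, represent all earlier points, from every cell, relative to the base of the cell of $f$. Let $\mathcal E$ consist of those of size at most $2R$. Since $\rho(f)\le R$, a nearest earlier point $f_0$ lies in $\mathcal E$.

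Put $K_0=f\cap f_0$. If $K_i\ne\emptyset$, then $\mathcal E$ has at most $(R+1)^d$ traces on $K_i$. A sample of $s$ independent uniform elements of $K_i$ lies in a given trace of size at most $|K_i|/2$ with probability at most $2^{-s}$. Hence there is $A_i\subseteq K_i$ of size $O(\lambda)$ such that every point of $\mathcal E$ containing $A_i$ contains more than half of $K_i$. Let $g_i$ be the first point of $\mathcal E$ containing $A_i$; it exists because $A_i\subseteq f_0$. Put $K_{i+1}=K_i\setminus g_i$.

After $O(\lambda)$ steps, $K_0$ is covered by $U=\bigcup_i g_i$, a set of size $O(R\lambda)$. Let
$$A=(f\setminus f_0)\cup\bigcup_iA_i\subseteq f,\qquad |A|\le\rho(f)+O(\lambda^2).$$
Given $A$, the sets $A_i$ cost $O(\lambda^3)$ and determine $U$. The trace $f_0\cap U$ then costs $O(\lambda)$ by Lemma 1. It differs from $f$ in at most $\rho(f)$ elements of $U\cup A$, which cost $O(\lambda\rho(f))$.

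We now prune $A$. For an old set $Z$, let $W(Z)$ be the first point of the cell containing $Z$. Start with $X=A$. As long as there are an old $Z\subseteq X$ with $|Z|\le d$ and an element $x\in(X\cap W(Z))\setminus Z$, delete $x$ from $X$. The final set satisfies (a). A deletion is undone by naming $Z$ in the current set and $x$ in $W(Z)$, at cost $O(\lambda)$. There are at most $|A|$ deletions, so (b) holds. □

Call $f$ *exceptional* if some subset of $X(f)$ of size less than $d$ is not old, and in that case put $\ell(f)=0$. Otherwise put
$$\ell(f)=|X(f)|-\max\{|Z|:Z\subseteq X(f)\text{ is old}\}.$$
This is the number of elements of $f$ for which we shall pay the full price $L$.

A *Turán system* on a set is a family of $d$-subsets such that every $(d+1)$-subset contains one of them. Let $T_\ell$ be the least size of a Turán system on $d+\ell$ elements. Then $T_0=0$, $T_1=1$ and $T_2=\lceil d/2\rceil+1$. For $\ell\ge1$, double counting gives $T_\ell\ge\frac1\ell\binom{d+\ell}{d+1}\ge(\ell+1)(\ell+2)/6$. Since $T_\ell$ is an integer,
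$$T_\ell\ge\tfrac54\ell,\quad\text{except that }T_\ell=\ell\text{ when }\ell=1\text{ or }\ell=d=2.\tag{5}$$
Call $f$ *tight* if $\ell(f)>\frac45\nu(f)$.

**Lemma 7** *The following hold for every ordering of $F^*$.*

*(a) Every $f\in F^*$ has $\nu(f)\ge T_{\ell(f)}$.*

*(b) If $f$ is tight, then either $\ell(f)=\nu(f)=1$ or $\ell(f)=\nu(f)=d=2$. In the second case the two new pairs are disjoint, all six pairs in their union belong to $f$, and the two new pairs belong to exactly the same points of $F\cup B_0$.*

*(c) Any $j$ members of $F^*$, each specified when its past is known, have total cost at most*
$$j\log N+L\sum\ell(f)+O(\lambda^3\sqrt{jN})+o(N).$$

**Proof:** Suppose $Z\subseteq X=X(f)$ has at most $d+1$ elements and all its proper subsets are old. By Lemma 6(a), $f$ and the earlier points of its cell shatter $Z$. Hence the cell itself shatters $Z$.

This has two consequences. First, an exceptional member is the first point of its cell to contain some shattered set of size less than $d$. There are thus at most $\sigma$ exceptional members. Second, if $f$ is not exceptional, every $d$-subset of $X$ belongs to $f$, and the new ones form a Turán system on $X$. In particular, old subsets of $X$ then have size at most $d$.

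(a) Let $\ell=\ell(f)\ge1$. If $X$ has an old $d$-subset, then $|X|=d+\ell$ and the claim follows. Otherwise $|X|=d+\ell-1$ and all $d$-subsets of $X$ are new. They form a Turán system on $X$ together with one extra element.

(b) The two alternatives follow from (a) and (5). In the second, $|X|=3$ would give three new pairs. So $|X|=4$, and the two new pairs form a Turán system on $X$, which forces them to be disjoint. Let $D$ be one of them and let $y\in X\setminus D$. Every subset of $D+y$ other than $D$ is a trace of the cell on $D+y$. Since $D+y$ is not shattered, every point of $F\cup B_0$ in the cell that contains $D$ also contains $y$.

(c) For each member, state $\ell(f)$, $\rho(f)$ and whether it is exceptional, at cost $O(\lambda)$. Describe an exceptional member by an earlier point and $\rho(f)$ coordinates. By Lemma 3 and (1), all such members together cost $O(L\sqrt{\sigma N})=o(N)$.

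For any other member, name an earlier point of its cell that contains a largest old subset of $X$. Then name that subset and the remaining $\ell(f)$ elements of $X$. This costs $\log N+L\ell(f)+O(\lambda)$. Finish with Lemma 6(b), and sum using Lemma 3. □

The next lemma is the main estimate. It shows that the sets of $G$ cannot all be used to pay for freely chosen elements. About $b$ of them are taken up by $B_0$, and a fixed fraction of the rest is lost.

**Lemma 8** *We have $v\ge0$, and at least one ninth of the orderings of $F^*$ satisfy*
$$\sum_{f\in F^*}\max\{\ell(f)-w(f),0\}\le\tfrac{94}{95}\,v.\tag{6}$$

**Proof:** A private set is always new. Thus $\nu(f)=w(f)+\nu_G(f)$, where $\nu_G(f)$ counts the new sets of $f$ in $G$. By Lemma 2(a), applied to $B_0$ in each cell, at least $b-\sigma$ different $d$-sets belong to points of $B_0$. They lie in $G$ and are never new. Hence
$$0\le\sum_f\nu_G(f)\le v.$$

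Let $H$ consist of the members of $F^*$ with no private set. This set does not depend on the ordering. By Lemma 7(b), a tight member outside $H$ lies in $F_1\cup F_2$ and has $\ell(f)=w(f)$. Let $t$ be the number of tight members of $H$, and let $t_2$ count those among them with $\nu=2$. The left side of (6) is then at most
$$\tfrac45v+\tfrac15(t+t_2).\tag{7}$$

In each cell, add the points of $B_0$, take the spanning set of Lemma 2(a), and restrict it to $H\cup B_0$. The functions of private sets vanish there. By Lemma 7(b), a further $t_2$ disjoint pairs of functions coincide. Counting dimensions over all cells gives $|H|+b\le u+\sigma-t_2$, that is,
$$|H|+t_2\le v.\tag{8}$$

Now order $F^*$ uniformly at random and fix $f\in H$. Let $\mathcal Z$ be the event $\nu(f)=0$. Let $\mathcal A$ be the event that $\nu(f)\ge1$ and some other member $f'$ of the cell contains all new sets of $f$. Such an $f'$ comes later than $f$. Since $f$ has no private set, Lemma 7(b) shows that $\mathcal A$ holds whenever $f$ is tight.

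Both events depend only on the set $\Lambda$ of members later than $f$. We may generate $\Lambda$ by choosing $q$ uniformly in $[0,1]$ and including each member of $F^*\setminus\{f\}$ independently with probability $q$. Write $\mathbb P_q$ for probability given $q$. If $\mathcal A$ holds for $\Lambda$, then $\mathcal Z$ holds for every subset of $\Lambda$ that omits $f'$. Discarding each element of $\Lambda$ with probability $\frac12$ therefore gives $\mathbb P_{q/2}(\mathcal Z)\ge\frac12\mathbb P_q(\mathcal A)$. Integrating over $q$, we get $\mathbb P(\mathcal A)\le4\mathbb P(\mathcal Z)$. The two events are disjoint, so $\mathbb P(\mathcal A)\le\frac45$.

Thus $\mathbb E\,t\le\frac45|H|$. By Markov's inequality, $t\le\frac9{10}|H|$ with probability at least $\frac19$. In that case (8) and $t_2\le t$ yield
$$\tfrac{19}{18}(t+t_2)\le\tfrac{10}9t+t_2\le v.$$
Substituting in (7) proves (6). □

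## 4 Asymptotics for classes of given cardinality

For $0<\kappa<1$, define
$$\varphi_d(\kappa)=\sup\Big\{\sum_{\ell\ge1}\ell x_\ell\ :\ \sum_{\ell\ge1}x_\ell\le\kappa,\ \ \sum_{\ell\ge1}T_\ell x_\ell\le1\Big\},$$
where $(x_\ell)$ ranges over nonnegative sequences with finite support. This function is at most $1$ and concave, hence continuous.

**Theorem 1** *Let $d\ge2$ and $k/N\to\kappa\in(0,1)$. The number of classes on $[n]$ with VC-dimension $d$ and cardinality $k$ is $n^{(\varphi_d(\kappa)+o(1))N}$. Equivalently,*
$$\mathbb P\big(\mathrm{VC}(\mathcal F^*_{n,k})=d\big)=\binom{2^n}{k}^{-1}n^{(\varphi_d(\kappa)+o(1))N}.$$

**Proof:** By Lemma 1, a class of this cardinality has dimension at least $d$. So we may count the classes of dimension at most $d$.

*Upper bound.* Take any ordering of $F^*$, and let $x_iN$ be the number of members with $\ell(f)=i$. Since $\sum\nu(f)\le N$, Lemma 7(a) shows that $(x_i)$ is feasible for $\varphi_d(k/N)$. By Lemmas 5 and 7(c), a class with $|F^*|=j$, together with an ordering, costs at most
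$$j\log N+\varphi_d(k/N)NL+O(N\lambda^3).$$
Each such class has $j!$ orderings, and $N^j/j!\le e^N$. The bound follows.

*Lower bound.* We use Pippenger's theorem (see Pippenger and Spencer (1989) and Kahn (1996)). It states that a hypergraph of fixed uniformity, with multiple edges allowed, whose degrees are all $(1+o(1))\Delta$ and whose codegrees are all $o(\Delta)$, has a matching covering all but an $o(1)$ fraction of its vertices. The concentration inequalities below can be found in Janson et al. (2000, Chapter 2).

In the definition of $\varphi_d$ we may require $\sum x_\ell=\kappa$, by taking a convex combination with $(1,0,0,\dots)$. At an arbitrarily small loss we may also require $\sum T_\ell x_\ell<1$, by combining with $(\kappa,0,0,\dots)$. Fix such a sequence, and let $\ell$ range over its support. Choose integers $m_\ell\sim x_\ell N$ with sum $k$, and constants $\pi_\ell>T_\ell x_\ell$ with $\pi_0=1-\sum\pi_\ell>0$.

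Colour the $d$-sets independently, using colour $i$ with probability $\pi_i$. An *$\ell$-block* is a $(d+\ell)$-set whose $d$-subsets of colour $\ell$ form a Turán system of size $T_\ell$, and whose other $d$-subsets have colour $0$. A *packing* is a family of blocks in which no $d$-set of nonzero colour is covered twice. A packing has dimension at most $d$. Indeed, a $(d+1)$-set $Z$ inside a block contains a $d$-set $D$ of nonzero colour, and $D$ is not a trace on $Z$.

Given that $D$ has colour $\ell$, the expected number of $\ell$-blocks containing it is $(c_\ell+o(1))n^\ell$ for a constant $c_\ell>0$. There are $O(n^i)$ $d$-sets with $i\ge1$ elements outside $D$, and recolouring one of them changes this number by $O(n^{\ell-i})$. By the bounded differences inequality, w.h.p. the number is $(c_\ell+o(1))n^\ell$ for every $D$ of colour $\ell$.

Independently of the colours, retain each $(d+\ell)$-set independently with probability $L^3n^{-\ell}$. By Chernoff's bound, w.h.p. each $d$-set of colour $\ell$ lies in $(c_\ell+o(1))L^3$ retained $\ell$-blocks, and any two $d$-sets lie in at most $L$ of them. Apply Pippenger's theorem separately for each $\ell$, with the $d$-sets of colour $\ell$ as vertices. Since $\pi_\ell/T_\ell>x_\ell$, w.h.p. the retained sets include a packing with exactly $m_\ell$ $\ell$-blocks for every $\ell$.

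A fixed class with $m_\ell$ members of each size $d+\ell$ is retained with probability $L^{3k}n^{-\sum\ell m_\ell}$. By the union bound, at least $\frac12L^{-3k}n^{\sum\ell m_\ell}$ such classes have dimension at most $d$. □

**Remark 1** *For $d\ge3$, (5) gives $\varphi_d(\kappa)\le(4+\kappa)/5<1$. For $d=2$, Mantel's theorem gives $T_\ell=\lfloor(\ell+1)^2/4\rfloor$, and $\varphi_2$ interpolates linearly between the points $(1/T_\ell,\ell/T_\ell)$. In particular $\varphi_2(\kappa)=1$ for all $\kappa\ge\frac12$.*

## 5 Asymptotics for the number of classes

Put
$$\Gamma=N\log\frac{n}{edL}.$$
We begin with the construction of Balogh et al. (2018), with its parameter optimized.

**Lemma 9** *There are at least $e^{\Gamma-o(N)}$ classes of dimension $d$ and cardinality $N-o(N)$.*

**Proof:** Reserve $K=\lfloor n/(dL)\rfloor$ elements, and extend each $d$-subset $D$ of the others by one reserved element. On the resulting member, $D$ is not a trace. The dimension is therefore at most $d$, and it equals $d$ by Lemma 1. The logarithm of the number of choices is
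$$\binom{n-K}d\log K=N\Big(1-\frac1L+O(L^{-2})\Big)\log K=\Gamma+o(N).\qquad\square$$

**Lemma 10** *At most $\exp(\Gamma-\Omega(NL^{0.1}))$ classes of dimension at most $d$ have $u>NL^{-0.9}$.*

**Proof:** In an ordering that satisfies (6), relations (2) and (4) give $\sum\ell(f)\le N-u/95+\sigma$. Count classes together with such orderings, as in the upper bound of Theorem 1. By Lemma 8, the logarithm of the number of classes is at most $NL-NL^{0.1}/95+O(N\lambda^3)$. □

Call a member *regular* if it lies in $F_1$ and all its feet lie in $B_0$. Let $a$ be the number of regular members, and let $h$ be the sum of $w(f)$ over all other members. By (2),
$$a+h+u=N.\tag{9}$$
Put $\beta=bL/N$ and $\psi(\beta)=\min\{1,\beta-1-\log\beta\}$, with $\psi(0)=1$. The function $\psi$ is nonnegative and is bounded away from zero outside any neighbourhood of $1$.

**Lemma 11** *Among classes of dimension at most $d$ with $u\le NL^{-0.9}$, the number with prescribed values of $b$, $v$ and $h$ is at most*
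$$\exp\Big(\Gamma-N\psi(\beta)-\frac{vL}{95}-\frac{h\lambda}{20}+o(N)\Big),$$
*uniformly in these values.*

**Proof:** We describe a class together with an ordering that satisfies (6). By Lemma 5, the frame costs $o(N)$.

*Regular members.* For a $d$-set $D$, let $\gamma(D)$ be the number of points $f$, over all cells, with $\{y\in f:f-y\in B_0\}=D$. These points are determined by the frame, and double counting gives $\sum_D\gamma(D)\le bn/d$. No private set belongs to a firm foot, so a regular member $f$ is counted by $\gamma(D(f))$.

Distinct regular members have distinct private sets. The number of choices for the set of regular members is thus at most the $a$-th elementary symmetric function of the $\gamma(D)$. By Maclaurin's inequality, this is at most
$$\binom Na\Big(\frac{bn}{dN}\Big)^a.\tag{10}$$
Let $j=|F^*|-a$. The regular members can be placed in the ordering in $|F^*|!/j!$ ways. We then reveal the other $j$ members in order, so that the past of each is known when its turn comes.

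*Plain and rough members.* Call one of these $j$ members *plain* if it meets the following conditions, and *rough* otherwise.

- It lies in $F_1\cup F_2$.
- Each of its feet is firm and is also a foot of an earlier member.
- If it lies in $F_2$, the four elements of its private pairs have degree at most $nL^{-0.7}$ in the graph $G$.

By (2) and Lemma 4, $O(u)$ members fail one of the first two conditions. When $d=2$, at most $2uL^{0.7}/n$ vertices have degree above $nL^{-0.7}$, and each lies in at most $n$ private pairs. Hence there are $O(NL^{-0.2})$ rough members, and
$$j\le h+O(NL^{-0.2}).$$

For each of the $j$ members we state $w(f)$ and whether it is plain, at total cost $O(j)$. We describe rough members by Lemma 7(c). After each rough member we also list its firm feet, at cost $O(\lambda)$. Apart from $\log N+L\ell(f)$ for each rough member $f$, these descriptions cost $o(N)$ in total.

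All feet of a plain member are known to be firm before its turn. Those in $B_0$ are part of the frame. For any other firm foot, the first member having that foot is neither regular nor plain, so the foot has been listed. We claim that a plain member has at most
$$N\,(n/L^{1.1})^{w(f)}\tag{11}$$
possible values.

Suppose first that $w(f)=1$. Since $f$ is not regular, it has a foot $g=f-y\notin B_0$. Choose $z\in D(f)-y$. The point $m=g-z$ is not a hub, while $m+y=f-z$ is a known firm foot. There are $O(N)$ choices for $g$, at most $R$ for $z$, and then fewer than $n/L^{10}$ for $y$. This gives $O(Nn/L^4)$ possibilities.

Suppose next that $w(f)=2$, with private pairs $\{y,y'\}$ and $\{z,z'\}$. Put $g=f-y'-z'$ and $m=g-y$. Both $g$ and $m+y'$ are known firm feet. If $m$ is not a hub, choosing $g,y,y',z'$ in turn gives $O(Nn^2/L^4)$ possibilities.

If $m$ is a hub, then $g$ and $m$ are points of $B_0\cup M$ at distance one. Two applications of Lemma 2(c) show that $F\cup B\cup M$ has dimension at most $d$. By Lemma 2(d), there are thus $O(u)$ choices for $(g,y)$. The pairs $\{y,z'\}$ and $\{z',y'\}$ belong to $f$ and are not private, so they lie in $G$. This leaves at most $nL^{-0.7}$ choices for $z'$, and then at most $nL^{-0.7}$ for $y'$. The total is $O(Nn^2L^{-2.3})$, which proves (11).

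*The total.* The values $w(f)$ of the plain members sum to $h-O(NL^{-0.2})$. By (6) and (11), the $j$ members therefore cost at most
$$j\log N+h\big(L-1.1\lambda+O(1)\big)+\tfrac{94}{95}vL+o(N).$$
Each class has at least $|F^*|!/9$ orderings that satisfy (6). Together with (10), this bounds the logarithm of the number of classes by
$$\log\binom Na+j\log\frac{eN}j+a\log\frac{\beta n}{dL}+h\big(L-1.1\lambda+O(1)\big)+\tfrac{94}{95}vL+o(N).\tag{12}$$
A term with coefficient $a=0$ or $j=0$ is read as zero. Note that $\beta=0$ forces $a=0$.

For every $x>0$ we have $x\log(eN/x)\le0.01\lambda x+NL^{-0.01}$. Taking $x=N-a$ and $x=j$ shows that the first two terms of (12) total at most $0.02h\lambda+o(N)$. By (1), (4) and (9),
$$(a+h)\log\frac n{dL}=N\log\frac n{dL}-uL+o(N)=\Gamma+N-\beta N-vL+o(N).$$
So (12) is at most
$$\Gamma+N+a\log\beta-\beta N-\frac{vL}{95}-0.07h\lambda+o(N).$$
Finally,
$$a\log\beta-\beta N\le-a(1+\psi(\beta))\le-N(1+\psi(\beta))+2(u+h),$$
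and the lemma follows. □

**Theorem 2** *For every fixed $d\ge2$,*
$$c(n,d)=\Big(\frac{(1+o(1))\,n}{e\,d\log n}\Big)^{\binom nd}.$$
*The same formula holds for the number of classes of VC-dimension at most $d$.*

**Proof:** Lemma 9 gives the lower bound. Lemmas 10 and 11 give the upper bound $e^{\Gamma+o(N)}$, since $(b,v,h)$ takes $O(N^3)$ values. □

**Remark 2** *The hypothesis $d\ge2$ is needed. The $n!$ maximal chains of subsets of $[n]$ have dimension one and already exceed the formula.*

## 6 Asymptotics for the typical cardinality

**Theorem 3** *Fix $d\ge2$ and $0<p<1$. Let $F$ be the binomial class $\mathcal F_{n,p}$ conditioned on having VC-dimension $d$. Then w.h.p.*
$$|F|=\Big(1+o\Big(\frac1{\log\log n}\Big)\Big)\binom nd .$$
*If $d\ge3$, then w.h.p.*
$$|F|=\Big(1-\frac{1-p+o(1)}{\log n}\Big)\binom nd.$$
*With $p=\frac12$, these statements describe almost all classes of VC-dimension $d$.*

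**Proof:** We first condition only on $\mathrm{VC}(F)\le d$. The probability of a class is then proportional to the weight $\zeta^{|F|-N}$, where $\zeta=p/(1-p)$. By Lemma 9, the weights sum to at least $e^{\Gamma-o(N)}$.

Every weight is $e^{O(N)}$, so the empty class and the classes of Lemma 10 have total probability $o(1)$. A class counted by Lemma 11 satisfies $N-u-h\le|F|\le N+O(N/n)$, so its weight is $e^{O(h)+o(N)}$. That lemma now shows that w.h.p.
$$b=(1+o(1))N/L,\qquad v=o(N/L),\qquad h=o(N/\lambda).\tag{13}$$
By (1) and (4), also $u=(1+o(1))N/L$. This gives the first formula. By Lemma 1 it follows that $\mathrm{VC}(F)=d$ w.h.p. Conditioning on $\mathrm{VC}(F)=d$ instead therefore changes probabilities by $o(1)$.

Now let $d\ge3$, so that $F_2=\emptyset$ and $|F_1|=N-u$. Let $I$ be the set of all functions that have at least $d+2$ members of $F$ at distance one. Then $B_0\subseteq I$. By Lemma 2(c), $F\cup I$ has dimension at most $d$, and it contains the disjoint sets $F_1$ and $B_0$. Lemma 1 and (13) give
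$$|F\cup I|=N+o(N/L).\tag{14}$$

A member $f\in I\cap F_1$ has a neighbour in $F$ in some direction $y\notin D(f)$. Since $D(f)$ is private, this neighbour lies in another cell, so $y\in S$. By Lemma 2(b) with $V=[n]-y$, the class $F$ has $O(n^{d-1})$ adjacent pairs in each direction. Hence $|I\cap F_1|=O(N/L^4)$, and
$$b\le|I|\le|F\cup I|-|F_1|+|I\cap F_1|=u+o(N/L).$$
Thus $|I|=(1+o(1))N/L$ w.h.p.

It remains to find how much of $I$ lies in $F$. Split the hypercube into its even and odd vertices, and condition on the even part of $F$. This determines the odd part of $I$. By Lemma 2(c), the presence or absence in $F$ of odd vertices of $I$ has no effect on the event $\mathrm{VC}(F)\le d$. They therefore lie in $F$ independently, each with probability $p$. The same holds with the parities exchanged. Since always $|I|\le2N$, Chebyshev's inequality gives w.h.p.
$$|I\setminus F|=(1-p)|I|+O(N^{2/3})=(1-p+o(1))N/L .$$
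Subtracting this from (14) proves the second formula. □

**Remark 3** *We do not know whether the second formula holds for $d=2$. The obstacle is the set $F_2$, for which (13) gives only $|F_2|=o(N/\lambda)$.*
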